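# A CURVATURE-FLOW INTERIOR-POINT ALGORITHM FOR NONMONOTONE GAUSSIAN HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the horizontal linear complementarity problem with $n$ complementary pairs and $m$ equations, where the matrices $Q,R$ have independent standard Gaussian entries and $q=Qe+Re$. For $m=n$, such a pair is a $P_*(\kappa)$-pair for some $\kappa$ with probability at most $2^{-n}$. We propose an interior-point algorithm in which the hyperbolas $x_is_i=\mu$ are replaced by a solution of the curve-shortening flow, and Newton steps by steps of negative curvature. For large $n$, each of the following holds with probability at least $1-\exp(-n)$. If $m=n$, the algorithm reduces the complementarity gap from $n$ to $O(\sqrt n\log^5n)$ in polynomially many strictly feasible iterations. If $m\le n-400n/\log n$, the algorithm followed by one linear feasibility problem gives an exact solution. For $m>n$ there is almost surely no solution, so the second result reaches the solvability threshold up to a factor $1-o(1)$. The iterations use exact real arithmetic, eigenvector computations and evaluations of fixed special functions.

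**Keywords.** Average-case analysis; Curve-shortening flow; Horizontal linear complementarity problem; Interior-point method; Polynomial iteration complexity.

## 1. INTRODUCTION

Let $Q,R\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$. The horizontal linear complementarity problem (HLCP) asks for $x,s\in\mathbb R^n$ with

$$Qx+Rs=q,\qquad xs=0,\qquad (x,s)\ge0, \tag{P}$$

where $xs$ is the componentwise product. The usual case is $m=n$. It contains the linear complementarity problem (LCP), which is NP-complete [3].

Polynomial bounds for interior-point methods (IPMs) therefore rest on a condition on the matrices. The standard one is that $\{Q,R\}$ is a $P_*(\kappa)$-pair for some $\kappa\ge0$. This means that $Qx+Rs=0$ implies

$$(1+4\kappa)\sum_{x_is_i>0}x_is_i+\sum_{x_is_i<0}x_is_i\ge0 .$$

The theory goes back to Kojima et al. [9], and it gives $O((1+\kappa)\sqrt n\log(n/\varepsilon))$ iterations. Zhang et al. [21] attained this bound for the HLCP with full-Newton steps defined by a kernel function of linear growth. For the LCP, E.-Nagy and Végh [5] recently replaced $\kappa$ by its best value under rescaling, and Ma et al. [12] reduced the dependence on $\kappa$ to a square root.

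Much less is known outside this class. The algorithm of Ye [20] approximates a stationary point of a general LCP, which need not be a solution. The algorithm of Illés et al. [7] may stop with a certificate that the matrix condition fails. The average-case bound of Todd [19] counts the pivots of a method that may end on a ray.

The third test family of [21] points beyond the theory. There, $Q$ and $R$ are generated at random and the starting point is $x=s=e$, with no requirement that the pair be $P_*(\kappa)$. The distribution is not specified in [21], and we take the Gaussian one.

**Definition 1.1.** The *Gaussian HLCP* is (P) with independent standard normal entries in $Q$ and $R$, and with $q=Qe+Re$.

This problem has a perfectly centered starting point, whose gap is $x^Ts=n$. For $m=n$, however, the $P_*(\kappa)$ condition fails with overwhelming probability, and the full-Newton step leaves the orthant (Proposition 2.1). We ask whether some other IPM can handle the problem. For large $n$ we prove two results, each with probability at least $1-\exp(-n)$.

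- For $m=n$, Algorithm 1 reaches a strictly feasible point with $x^Ts=O(\sqrt n\log^5n)$ in polynomially many iterations (Theorem 3.7). Thus the relative gap tends to zero at a polynomial rate.
- For $m\le n-400n/\log n$, Algorithm 1 and one linear feasibility problem give an exact solution (Theorem 4.1). For $m>n$ there is almost surely no solution.

So for every fixed ratio $m/n\ne1$, the Gaussian HLCP is either unsolvable or, with high probability, solved by this method. We are not aware of an earlier guarantee of either kind for this model. For $m=n$ we do not obtain an exact solution or an arbitrarily small gap.

The method follows directions along which the Newton matrix is almost singular. Such a direction moves each pair $(x_i,s_i)$ almost tangentially to a level curve of the measure of complementarity, so the progress is of second order. For the product $x_is_i$, this progress depends on the position of the pair on its hyperbola. We use a measure for which it is the same at every position. Its level curves solve the curve-shortening flow.

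Several ingredients come from other fields. The self-similar flow out of a corner appears in Brakke [2]. The link between tangential moves and motion by curvature was developed by Soner and Touzi [16] and by Kohn and Serfaty [10]. Subag [17] optimized spin glasses by Hessian steps, justified by a spectral estimate that holds at all points at once. Montanari and Subag [13, 14] applied that approach to random polynomial equations; see [15] for hardness in that setting. Jekel et al. [8] combined it with a separable potential derived from a differential equation. Walks inside a polytope are also used in discrepancy theory [11].

Section 2 constructs the curves and states the algorithm. Section 3 contains the analysis and the iteration bound. Section 4 treats exact solutions, and Section 5 concludes.

We use the following notation. The all-one vector is $e$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $t_+=\max\{t,0\}$. We put $z_i=(x_i,s_i)\in\mathbb R^2$ and $z=(z_1,\dots,z_n)$, and $z^0$ is the point $x=s=e$. The matrix $A_i\in\mathbb R^{m\times2}$ consists of the $i$th columns of $Q$ and $R$, so the equations read $\sum_iA_iz_i=q$. A Gaussian matrix has independent standard normal entries. The constants $C,c>0$ and those in $O(\cdot)$ are absolute. In Sections 3 and 4, $n$ exceeds a sufficiently large absolute constant.

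## 2. THE CURVATURE-FLOW IPM FOR THE GAUSSIAN HLCP

In this section we explain why a new direction is needed, construct the curves that replace the hyperbolas, and state the algorithm. We assume $m=n$ until Section 4.

### 2.1. The failure of the full-Newton step

At $z^0$, with barrier parameter $1-\theta$, the direction of [21] solves

$$Q\Delta x+R\Delta s=0,\qquad \Delta x+\Delta s=-\bar\theta e,\qquad \bar\theta:=2\sqrt{1-\theta}-2(1-\theta). \tag{2.1}$$

**Proposition 2.1.** *Consider the Gaussian HLCP with $m=n$.*

*(i) The probability that $\{Q,R\}$ is a $P_*(\kappa)$-pair for some $\kappa$ is at most $2^{-n}$.*

*(ii) If $\theta\le1/2$ and $\theta\sqrt{n\log n}\to\infty$, then the full step (2.1) leaves the nonnegative orthant with probability tending to one.*

*Proof.* (i) Taking for $x$ a coordinate vector shows that $-R^{-1}Q$ must have a nonnegative diagonal. The columns of $Q$ are independent and symmetric. Hence, given $R$, the signs of the diagonal entries are independent and uniform.

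(ii) The vector $(\Delta x-\Delta s,-\bar\theta\sqrt n)$ spans the null space of $[\,Q-R,\ (Q+R)e/\sqrt n\,]$. This matrix has independent $N(0,2)$ entries, so its null space is a uniformly random line. Thus $\Delta x-\Delta s$ is distributed as $\bar\theta\sqrt n\,(g_1,\dots,g_n)/g_0$, with independent standard normal $g_i$. Since $\bar\theta\ge\theta/\sqrt2$, some component exceeds $2$ in absolute value with probability tending to one. For that component, $\min\{\Delta x_i,\Delta s_i\}<-1$. □

### 2.2. The curves and the new centrality measure

Put $\nu(\varphi)=(\cos\varphi,\sin\varphi)$ and $\tau(\varphi)=(-\sin\varphi,\cos\varphi)$.

**Lemma 2.2.** *There is a number $a>0$ with $a^2<2/3$ such that the solution of*

$$p''+p=-1/p,\qquad p(\pi/4)=a,\qquad p'(\pi/4)=0$$

*is positive on $(0,\pi/2)$ and tends to zero at both ends. Put $r=p'$ and $\gamma=p\nu+r\tau$. Then:*

*(i) $0<p\le a$, the function $r$ decreases from $+\infty$ to $-\infty$, and*

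$$\|\gamma\|^2=p^2+r^2=a^2+2\log(a/p); \tag{2.2}$$

*(ii) $(\lambda,\varphi)\mapsto\lambda\gamma(\varphi)$ is a diffeomorphism from $(0,\infty)\times(0,\pi/2)$ onto the open positive quadrant;*

*(iii) the two components of $\gamma$ satisfy $\gamma_1\gamma_2\le2p$.*

*Proof.* For any $a>0$, the solution is strictly concave and symmetric about $\pi/4$, and differentiation verifies (2.2). By (2.2), it reaches zero at the distance

$$\Theta(a)=\int_0^1\big(1-u^2+2a^{-2}\log(1/u)\big)^{-1/2}du$$

from $\pi/4$. The function $\Theta$ is continuous. Since $0\le1-u^2\le2\log(1/u)$ and $\int_0^1(2\log(1/u))^{-1/2}du=\sqrt{\pi/2}$, we have

$$\sqrt{\pi/2}\,(1+a^{-2})^{-1/2}\le\Theta(a)\le a\sqrt{\pi/2}.$$

At $a^2=2/3$ the left side is $\sqrt{\pi/5}>\pi/4$. Hence $\Theta(a)=\pi/4$ for some $a$ with $a^2<2/3$. This also proves (i).

Next,

$$\gamma'=(p+p'')\tau=-\tau/p=(\sin\varphi,-\cos\varphi)/p .$$

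For $\varphi\le\pi/4$, concavity gives $0\le\varphi r\le p$. Thus $\gamma_1\to0$ and $\gamma_2\to\infty$ as $\varphi\downarrow0$. By symmetry, $\gamma_1$ increases from $0$ to $\infty$ and $\gamma_2$ decreases from $\infty$ to $0$, both with nonzero derivative. This proves (ii).

For (iii) we may assume $\varphi\le\pi/4$. If $r\le1$, then $\gamma_2\le\|\gamma\|\le\sqrt2$, and $p=\gamma^T\nu$ gives $\gamma_1\le\sqrt2p$. If $r>1$, then $\gamma_2\le\sqrt2r$. Since $u/p(u)$ is increasing,

$$\gamma_1=\int_0^\varphi\frac{\sin u}{p(u)}\,du\le\frac{\varphi^2}{p}\le\frac p{r^2}.$$

In both cases $\gamma_1\gamma_2\le2p$. □

By (ii), we may regard $\lambda,p,r,\nu,\tau$ as smooth functions on the open quadrant. The function $\lambda$ is homogeneous of degree one and replaces $\sqrt{x_is_i}$. The others are homogeneous of degree zero. The level curve $\sqrt\mu\,\gamma$ has curvature $p/\sqrt\mu$ and normal velocity $p/(2\sqrt\mu)$ with respect to $\mu$. It therefore solves the curve-shortening flow with time $\mu/2$.

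**Lemma 2.3.** *Let a point move in the open quadrant with constant velocity $h$. At each time write $h=\sigma\tau+\beta\gamma$. Then, with dots denoting time derivatives,*

$$\dot\lambda=\beta,\quad \dot\beta=-\frac{\sigma^2}{\lambda},\quad \dot\sigma=\frac{\sigma(r\sigma-\beta)}{\lambda},\quad \dot p=-\frac{pr\sigma}{\lambda},\quad \dot r=\frac{(1+p^2)\sigma}{\lambda}. \tag{2.3}$$

*In particular,*

$$\ddot\lambda=-\frac{\sigma^2}{\lambda},\qquad \ddot p=\frac{p}{\lambda^2}\big(2r\beta\sigma-(1+p^2)\sigma^2\big). \tag{2.4}$$

*Proof.* Differentiating $\lambda\gamma(\varphi)$ gives $h=\dot\lambda\gamma-\lambda\dot\varphi\,\tau/p$. Hence $\dot\lambda=\beta$ and $\dot\varphi=-p\sigma/\lambda$, which yields $\dot p$ and $\dot r$. Differentiating $h=\sigma\tau+\beta\gamma$ and using $p\nu=\gamma-r\tau$ gives

$$0=\dot\sigma\tau+\frac{\sigma^2}{\lambda}(\gamma-r\tau)+\dot\beta\gamma+\frac{\beta\sigma}{\lambda}\tau .$$

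Comparing coefficients completes (2.3). One more differentiation gives (2.4). □

Thus a tangential step of length $t$ lowers $\lambda^2$ by $t^2+O(t^3)$, wherever the point lies.

### 2.3. The search direction and the algorithm

Fix the parameters

$$\eta=\frac1{200},\qquad \rho=\sqrt n\log n,\qquad W_*=n^{3/4}(\log n)^{5/2},\qquad t_*=n^{-6}.$$

For $z>0$ and $\mu>0$, put $v_i=\lambda(z_i)/\sqrt\mu$, and write $p_i,r_i,\nu_i,\tau_i$ for the values at $z_i$. Define

$$\Psi=\sum_{i=1}^n\min\{(v_i-1)^2,\eta^2\},\qquad W=\sum_{i=1}^np_i,\qquad \Phi(z,\mu)=\Psi+\rho\log\frac{\mu}{W}.$$

Here $\Psi$ is a truncated form of the squared proximity $\|v-e\|^2$ used in [21]. The quantity $W$ measures how many pairs lie on the strongly curved part of the level curves. At $z^0$ we have $W=na$, and $\Psi=0$ for $\mu^0:=2/a^2$.

Only the pairs in $I=\{i:|v_i-1|<\eta\}$ are moved. For $\alpha,\beta\in\mathbb R^I$ put

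$$h_i=\sqrt\mu\,(\alpha_i\tau_i+\beta_ip_i\nu_i),\qquad \sigma_i=\alpha_i-r_i\beta_i\qquad(i\in I), \tag{2.5}$$

and put $h_i=0$ for $i\notin I$. Then Lemma 2.3 applies to $(z_i+th_i)/\sqrt\mu$, with $v_i$ in place of $\lambda$. We impose the linear equations

$$\sum_{i\in I}A_ih_i=0,\quad \sum_{i\in I}z_i^Th_i=0,\quad \sum_{i\in I}(v_i-1)\beta_i=0,\quad \sum_{i\in I}\frac{p_ir_i\sigma_i}{v_i}=0. \tag{2.6}$$

With $u_i=(v_i-1)/v_i$ and $w_i=\rho p_i/W$, define the quadratic form

$$H(\alpha,\beta)=\sum_{i\in I}\Big[\beta_i^2-u_i\sigma_i^2+\frac{w_i}{2v_i^2}\big((1+p_i^2)\sigma_i^2-2r_i\beta_i\sigma_i\big)\Big]. \tag{2.7}$$

The search direction minimizes $H$ subject to (2.6) and $\|\alpha\|^2+\|\beta\|^2=1$. This is a symmetric eigenvalue problem of order at most $2n$.

---

**Algorithm 1: A curvature-flow IPM**

**Input:** $Q,R\in\mathbb R^{n\times n}$, with $q=Qe+Re$.

**begin**

- $z:=z^0$; let $\mu$ minimize $\Phi(z,\cdot)$ on $[n^{-1/2},\infty)$;
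- **while** $\mu>n^{-1/2}$ and $W>W_*$
  - compute the search direction $(\alpha,\beta)$ and obtain $h$ from (2.5);
  - $z:=z+t_*h$;
  - $\mu$-update: let $\mu$ minimize $\Phi(z,\cdot)$ on $[n^{-1/2},\infty)$;
- **end**

**end**

---

The $\mu$-update is elementary. The points $\lambda(z_i)^2/(1\pm\eta)^2$ cut the half-line into at most $2n+1$ intervals, and on each of them stationarity is an equation of degree at most two in $\mu^{-1/2}$. We work in exact real arithmetic and treat the functions of Lemma 2.2 like the logarithm. They depend on neither $n$ nor the data.

## 3. ANALYSIS OF THE ALGORITHM

We first show that the step is strictly feasible and that $H$ governs the change of $\Phi$. We then prove a uniform property of Gaussian null spaces and deduce that $H$ always has a negative direction. The iteration bound follows.

### 3.1. Feasibility of the step

**Lemma 3.1.** *Let $z>0$, $\mu\ge n^{-1/2}$ and $\Phi(z,\mu)\le\Phi(z^0,\mu^0)$. Then*

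$$\mu\le\frac{\mu^0W}{na}\le\mu^0,\qquad \Psi\le\rho\log n,\qquad \Phi(z^0,\mu^0)-\Phi(z,\mu)\le\rho\log n .$$

*If moreover $\mu>n^{-1/2}$ and $\mu$ minimizes $\Phi(z,\cdot)$ on $[n^{-1/2},\infty)$, then*

$$\sum_{i\in I}v_i(v_i-1)=\rho. \tag{3.1}$$

*Proof.* We have

$$0\le\Phi(z^0,\mu^0)-\Phi(z,\mu)=\rho\log\frac{\mu^0W}{\mu\,na}-\Psi .$$

The three bounds follow from $\Psi\ge0$, $W\le na$ and $\mu^0\sqrt n\le n$.

With the set $I$ held fixed, the smooth function

$$\Phi_I=\sum_{i\in I}(v_i-1)^2+\eta^2(n-|I|)+\rho\log(\mu/W)$$

majorizes $\Phi$ and equals it at $(z,\mu)$. So its derivative with respect to $\log\mu$ vanishes there. This is (3.1). □

Call $(z,\mu)$ *regular* if it satisfies all the hypotheses of Lemma 3.1, and in addition $\sum_iA_iz_i=q$, $W>W_*$ and $\|z\|\le n^{0.7}$. At a regular point,

$$|r_i|\le\frac{\|z_i\|}{v_i\sqrt\mu}\le2n^{0.95}\le n\qquad(i\in I). \tag{3.2}$$

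**Lemma 3.2.** *Let $(z,\mu)$ be regular, and let $(\alpha,\beta)$ be a unit vector satisfying (2.6). Then $z^+=z+t_*h$ is strictly feasible, $\lambda(z_i^+)\le2\sqrt{\mu^0}$ for $i\in I$, and*

$$\|z^+\|^2\le\|z\|^2+\mu^0t_*^2,\qquad \Phi(z^+,\mu)\le\Phi(z,\mu)+t_*^2\big(H(\alpha,\beta)+O(1/n)\big).$$

*Proof.* Fix $i\in I$ and follow $z_i+th_i$ for $0\le t\le t_*$. Initially $|v_i-1|<\eta$, $|\beta_i|\le1$, $|r_i|\le n$ and $|\sigma_i|\le n+1$. As long as

$$1/2\le v_i\le2,\qquad|\beta_i|\le2,\qquad|r_i|\le2n,\qquad|\sigma_i|\le2n,$$

the right sides in (2.3) are $O(n^3)$, and the point lies in a compact subset of the open quadrant. Since $t_*=n^{-6}$, these bounds persist up to $t_*$. Together with the first equation of (2.6), this proves strict feasibility. It also proves the bound on $\lambda(z_i^+)$. The bound on $\|z^+\|$ follows from $z^Th=0$ and $\|h\|^2\le\mu\le\mu^0$.

On $[0,t_*]$, equations (2.3) and (2.4) show that the first three derivatives of $v_i$ are $O(1)$, $O(n^2)$ and $O(n^4)$. Those of $p_i$ are $O(n^2p_i)$, $O(n^2p_i)$ and $O(n^4p_i)$. In particular, $W$ changes by a factor $1+o(1)$.

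The last equation of (2.6) says that $\dot W(0)=0$, so $\dot W/W=O(n^{-4})$ on $[0,t_*]$. Hence the third derivative of $\log W$ is $O(n^4)$, and that of $\Phi_I$ is $O(n^5)$. By (2.4), (2.6) and (2.7), we have $\dot\Phi_I(0)=0$ and $\ddot\Phi_I(0)=2H(\alpha,\beta)$. Taylor's formula and $\Phi\le\Phi_I$ complete the proof. □

### 3.2. A uniform property of Gaussian null spaces

We use two known facts.

**(F1)** (See [4].) If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(f-\mathbb Ef\ge t)\le\exp(-t^2/(2L^2))$ for $t\ge0$. A $j\times k$ Gaussian matrix has norm at most $\sqrt j+\sqrt k+t$ with probability at least $1-\exp(-t^2/2)$.

**(F2)** (Szarek [18].) For $1\le j\le k/2$, the $j$th smallest singular value of a $k\times k$ Gaussian matrix is at most $Cj/\sqrt k$ with probability at least $1-C\exp(-cj^2)$.

Put $\ell=\lceil10^6\rho\log n\rceil$ and $\zeta=1/160$. Call a vector $d$ *admissible* if

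$$\|d\|_\infty\le\zeta,\qquad\|d\|^2\le\zeta^2\ell,\qquad\sum_id_i\ge\frac\rho{10}-15\|d\|^2. \tag{3.3}$$

The sum $\sum_id_i$ may be negative. The next lemma shows that random fluctuations make up for this.

**Lemma 3.3.** *Let $d\in\mathbb R^{n_1}$ be admissible, let $D=\operatorname{diag}(d)$, and let $G$ be an $n_1\times\ell$ Gaussian matrix. With probability at least $1-2\exp(-c\rho^2)$, more than $\sqrt n$ eigenvalues of $M=G^TDG$ exceed $\rho_1:=\rho/20$.*

*Proof.* Put $V=\|d\|^2$, which is positive by (3.3). Let $g_i^T$ be the rows of $G$, and put

$$Y_i=g_ig_i^T-\mathrm{Id},\qquad X=\sum_id_iY_i=M-\Big(\sum_id_i\Big)\mathrm{Id}.$$

We have $\mathbb EY_i=0$, $\mathbb EY_i^2=(\ell+1)\mathrm{Id}$ and

$$\mathbb E\operatorname{tr}Y_i^4=\mathbb E(\|g_i\|^2-1)^4+\ell-1\le2\ell^4 .$$

Using $\operatorname{tr}(Y_iY_jY_iY_j)\le\operatorname{tr}(Y_i^2Y_j^2)$ and (3.3), we obtain

$$\mathbb E\operatorname{tr}X^2=\ell(\ell+1)V,\qquad \mathbb E\operatorname{tr}X^4\le2\ell^4\sum_id_i^4+3\ell(\ell+1)^2V^2\le6\zeta^2\ell^4V .$$

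Since $\mathbb E\operatorname{tr}X=0$, Hölder's inequality gives

$$\mathbb E\operatorname{tr}X_+=\tfrac12\mathbb E\operatorname{tr}|X|\ge\frac{(\mathbb E\operatorname{tr}X^2)^{3/2}}{2(\mathbb E\operatorname{tr}X^4)^{1/2}}\ge\frac{\ell V}{5\zeta}=32\ell V. \tag{3.4}$$

Let $\chi(t)=\min\{t_+,\ell\}$ and $F(G)=\operatorname{tr}\chi(M-\rho_1\mathrm{Id})$. Put $b=\rho_1-15V$, so that $-15V\le b\le\ell/2$. By (3.3), $F\ge\operatorname{tr}\chi(X+b\,\mathrm{Id})$. For every real $t$,

$$\chi(t+b)\ge(t+b)_+-(t-\ell/2)_+\ge\frac{t+b}2+\frac{t_+-15V}2-\frac{t^2}{2\ell}.$$

Summing over the eigenvalues of $X$ and using (3.4), we get

$$\mathbb EF\ge\frac{\ell\rho_1}2-15\ell V+16\ell V-\frac{(\ell+1)V}2\ge\frac{\ell\rho_1}2 .$$

It remains to prove concentration. By Lidskii's theorem [1], the sum of the distances between the ordered eigenvalues of two symmetric matrices is at most the trace norm of their difference. Since

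$$G^TDG-G'^TDG'=G^TD(G-G')+(G-G')^TDG',$$

it follows that

$$|F(G)-F(G')|\le(\|DG\|_F+\|DG'\|_F)\,\|G-G'\|_F .$$

So $F$ is $2\ell$-Lipschitz on $S=\{G:\|DG\|_F\le\ell\}$. The function $\|DG\|_F$ is $\zeta$-Lipschitz with mean at most $\zeta\ell$. By (F1), $\mathbb P(G\notin S)\le\exp(-\ell^2)$.

Extend $F|_S$ to a $2\ell$-Lipschitz function $\tilde F$ with values in $[0,\ell^2]$. Then $|\mathbb E\tilde F-\mathbb EF|\le1$. Applying (F1) to $-\tilde F$ shows that $F\ge\ell\rho_1/4-1$, except with probability $\exp(-\rho_1^2/128)+\exp(-\ell^2)$. Each eigenvalue contributes at most $\ell$ to $F$. Hence at least $\rho_1/4-1>\sqrt n$ eigenvalues exceed $\rho_1$. □

**Lemma 3.4.** *Let $n-\ell\le n_1\le n$ and $4\ell\le k\le n$, and let $d\in\mathbb R^{n_1}$ be admissible. Let $\mathcal K\subset\mathbb R^{n_1}\times\mathbb R^k$ be the null space of an $n\times(n_1+k)$ Gaussian matrix. With probability at least $1-C\exp(-c\rho^2)$, every subspace of $\mathcal K$ of codimension at most $\sqrt n$ contains a vector $(\tilde\alpha,\omega)$ with*

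$$\sum_id_i\tilde\alpha_i^2\ge\frac\rho{20},\qquad\|\tilde\alpha\|\le2\rho,\qquad\|\omega\|^2\le\frac{C\ell^2}k. \tag{3.5}$$

*Proof.* The space $\mathcal K$ is uniformly distributed and has dimension $k'=n_1+k-n\in[k-\ell,k]$. We may therefore realize it as $\{(G_1y,G_2y):y\in\mathbb R^{k'}\}$, with independent Gaussian matrices $G_1$ and $G_2$.

Complete $G_2$ to a $k\times k$ Gaussian matrix by adding at most $\ell$ independent columns. By (F2), except with probability $C\exp(-c\ell^2)$, the completed matrix has norm at most $C\ell/\sqrt k$ on a subspace of dimension $2\ell$. This subspace meets $\mathbb R^{k'}$ in dimension at least $\ell$. Hence there is a $k'\times\ell$ matrix $U$, with orthonormal columns and independent of $G_1$, such that $\|G_2U\|\le C\ell/\sqrt k$.

Given $U$, the matrix $G=G_1U$ is Gaussian. By (F1), $\|G\|\le2\rho$ except with probability $\exp(-\rho^2/2)$. Apply Lemma 3.3 to $G$. The eigenvectors of $G^TDG$ with eigenvalues above $\rho/20$ span a space of dimension greater than $\sqrt n$. This space contains a unit vector $y$ for which $(Gy,G_2Uy)$ lies in the prescribed subspace of $\mathcal K$. That vector satisfies (3.5). □

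A *configuration* consists of:

- sets $J\subset I\subset\{1,\dots,n\}$ with $|I|\ge n-\ell$ and $k=|J|\ge4\ell$;
- an admissible vector $d\in(n^{-3}\mathbb Z)^I$;
- numbers $\tilde r_i\in n^{-3}\mathbb Z\cap[-n,n]$ for $i\in I$.

By Lemma 2.2(i), each $\tilde r_i$ determines an angle $\tilde\varphi_i$, and hence an orthonormal frame $(\tilde\tau_i,\tilde\nu_i)$. The null space of the configuration is

$$\mathcal K=\Big\{(\tilde\alpha,\omega):\sum_{i\in I}\tilde\alpha_iA_i\tilde\tau_i+\sum_{i\in J}\omega_iA_i\tilde\nu_i=0\Big\}.$$

**Corollary 3.5.** *Let $\mathcal E$ be the event that the conclusion of Lemma 3.4 holds for every configuration. Then $\mathbb P(\mathcal E)\ge1-\exp(-2n)$.*

*Proof.* For a fixed configuration, the vectors $A_i\tilde\tau_i$ and $A_i\tilde\nu_i$ are independent standard Gaussian vectors, so Lemma 3.4 applies. There are $\exp(O(n\log n))$ configurations, while $\rho^2=n\log^2n$. □

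Since $\mathcal E$ covers all configurations, the dependence of the iterates on $Q$ and $R$ causes no difficulty below.

### 3.3. Existence of a direction of negative curvature

**Lemma 3.6.** *On $\mathcal E$, at every regular point, some unit vector $(\alpha,\beta)$ satisfies (2.6) and $H(\alpha,\beta)\le-2n^{-2/3}$.*

*Proof.* All sums and norms are over $I$. By Lemma 3.1, $n-|I|\le\Psi/\eta^2\le\ell$. Moreover,

$$|u_i|\le\frac1{199},\qquad\|u\|^2\le1.02\,\rho\log n,\qquad0<w_i\le n^{-1/4},\qquad\sum_iw_i\le\rho .$$

In particular, $\|w\|^2=o(\rho)$.

*Step 1: a diagonal bound for $H$.* Put $f_i=u_i-w_i(1+p_i^2)/(2v_i^2)$. Substituting $\sigma_i=\alpha_i-r_i\beta_i$ into (2.7) gives

$$H=\sum_i\Big[-f_i\alpha_i^2+\Big(2f_i-\frac{w_i}{v_i^2}\Big)r_i\alpha_i\beta_i+\Big(1-f_ir_i^2+\frac{w_ir_i^2}{v_i^2}\Big)\beta_i^2\Big].$$

The middle term is at most $(f_i^2+w_i^2)\alpha_i^2+(1+1/(4v_i^4))r_i^2\beta_i^2$. Since $p_i^2<2/3$, we have $(1+p_i^2)/(2v_i^2)\le0.85$. Hence

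$$f_i-f_i^2-w_i^2\ge u_i-2u_i^2-0.85w_i-3w_i^2\ge u_i-2u_i^2-\tfrac78w_i .$$

Let $d_i$ be the last expression rounded down to a multiple of $n^{-3}$. Then

$$H(\alpha,\beta)\le-\sum_id_i\alpha_i^2+\sum_i(1+2r_i^2)\beta_i^2. \tag{3.6}$$

*Step 2: $d$ is admissible.* We have $|d_i-u_i|\le|u_i|/99+w_i+n^{-3}$. This gives $\|d\|_\infty\le\zeta$ and

$$\|d\|^2\le3\|u\|^2+o(\rho)\le4\rho\log n\le\zeta^2\ell,\qquad\|u\|^2\le3\|d\|^2+o(\rho).$$

Also $v_i(v_i-1)-u_i=v_i(v_i+1)u_i^2\le3u_i^2$. By (3.1), $\sum_iu_i\ge\rho-3\|u\|^2$. Therefore

$$\sum_id_i\ge\frac\rho8-5\|u\|^2-1\ge\frac\rho{10}-15\|d\|^2 .$$

*Step 3: the configuration.* Order the numbers $p_i$, $i\in I$, as $p_{(1)}\ge p_{(2)}\ge\cdots$. Let $k$ maximize $\sqrt k\,p_{(k)}$, and let $J$ index the $k$ largest of them. Then

$$W/2\le W-\ell\le\sum_ip_i\le\sqrt k\,p_{(k)}\sum_{j\le n}j^{-1/2}\le2\sqrt{nk}\,p_{(k)} .$$

Since $W>W_*$, it follows that

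$$k\,p_{(k)}^2\ge\frac{\sqrt n\log^5n}{16}. \tag{3.7}$$

As $p_{(k)}<1$ and $k\le n$, this implies $k\ge4\ell$ and $p_{(k)}\ge n^{-1/4}$. By (2.2), $r_i^2\le\log n$ for $i\in J$.

Round each $r_i$ away from zero to a multiple $\tilde r_i$ of $n^{-3}$. By (3.2), this completes a configuration. Now $|d\varphi/dr|=p/(1+p^2)\le p$, and $p$ decreases as $|r|$ grows. Hence

$$|\tilde\varphi_i-\varphi_i|\le p_in^{-3}. \tag{3.8}$$

*Step 4: the direction.* For $(\tilde\alpha,\omega)\in\mathcal K$, put $\omega_i=0$ outside $J$ and $h_i=\sqrt\mu\,(\tilde\alpha_i\tilde\tau_i+\omega_i\tilde\nu_i)$. Let $(\alpha,\beta)$ be the coordinates of $h$ in (2.5). The first equation of (2.6) holds on $\mathcal K$, and the other three define a subspace of codimension at most three. On $\mathcal E$, we may choose $(\tilde\alpha,\omega)$ in this subspace so that (3.5) holds.

By (3.8),

$$\|\alpha-\tilde\alpha\|\le n^{-3}(\|\tilde\alpha\|+\|\omega\|),\qquad|\beta_i|\le n^{-3}|\tilde\alpha_i|+|\omega_i|/p_{(k)} .$$

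The first bound gives $\sum_id_i\alpha_i^2\ge\rho/20-o(1)$. The second, together with (3.2), (3.5) and (3.7), gives

$$\sum_i(1+2r_i^2)\beta_i^2\le6n^{-4}\|\tilde\alpha\|^2+\frac{C\ell^2\log n}{k\,p_{(k)}^2}=O(\sqrt n)=o(\rho).$$

By (3.6), $H(\alpha,\beta)\le-\rho/40$, while $\|\alpha\|^2+\|\beta\|^2\le5\rho^2$. After normalization, $H\le-1/(200\rho)\le-2n^{-2/3}$. □

### 3.4. Iteration bound

We can now state the first main result.

**Theorem 3.7.** *Consider the Gaussian HLCP with $m=n$ and $n$ sufficiently large. With probability at least $1-\exp(-2n)$, Algorithm 1 is well defined, all its iterates are strictly feasible, and it stops after at most $n^{14}$ iterations at a point with*

$$x^Ts=O(\sqrt n\log^5n).$$

*Proof.* We work on $\mathcal E$. The initial point is regular unless the algorithm stops there. Suppose that the first $K$ steps start from regular points. By Lemmas 3.2 and 3.6, each is strictly feasible and lowers $\Phi$ by at least $t_*^2n^{-2/3}$. The $\mu$-updates do not increase $\Phi$. Lemma 3.1 therefore gives

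$$Kt_*^2\le n^{2/3}\rho\log n=n^{7/6}\log^2n .$$

By Lemma 3.2, the next point satisfies $\|z\|^2\le2n+\mu^0Kt_*^2\le n^{1.4}$. So it is regular unless the algorithm stops there. By induction, every step starts from a regular point, and $K\le n^{12+7/6}\log^2n\le n^{14}$.

Consider the final point. By Lemma 2.2(iii), $x_is_i\le2\lambda(z_i)^2p_i$. By Lemma 3.2, $\lambda(z_i)\le2\sqrt{\mu^0}$ for all $i$ throughout the run. Using Lemma 3.1, we get

$$x^Ts\le2(1+\eta)^2\mu\sum_{i\in I}p_i+8\mu^0(n-|I|)\le3\mu W+O(\rho\log n).$$

If $\mu=n^{-1/2}$, then $\mu W\le\sqrt n$. Otherwise $W\le W_*$, and Lemma 3.1 gives $\mu W\le\mu^0W_*^2/(na)=O(\sqrt n\log^5n)$. □

**Remark 3.8.** Theorem 3.7 remains true if any matrix of rank at most $\sqrt n-3$ is added to $[Q\ R]$, with $q=Qe+Re$ for the new pair. The added matrix may depend on the Gaussian data. In Step 4 of Lemma 3.6 we also require $h$ to lie in its null space, and the codimension stays at most $\sqrt n$. This covers Gaussian entries with a common nonzero mean.

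## 4. EXACT SOLUTIONS UP TO THE SOLVABILITY THRESHOLD

For $m<n$ we use the following procedure.

1. Append $n-m$ independent Gaussian rows to $[Q\ R]$, and run Algorithm 1 on the resulting square Gaussian HLCP.
2. In each pair of the output, select the larger variable, breaking ties arbitrarily.
3. Set the other $n$ variables to zero, and find a nonnegative solution of $Qx+Rs=q$ in the selected variables.

Step 3 is a linear feasibility problem, and any of its solutions solves (P).

We need one more known fact.

**(F3)** ([6, Proposition 10.4].) Let $j\ge2$, $k\ge4$ and $t\ge1$. The smallest singular value of a $j\times(j+k)$ Gaussian matrix is at least $(k+1)/(3t\sqrt{j+k})$, with probability at least $1-t^{-(k+1)}$.

**Theorem 4.1.** *Consider the Gaussian HLCP with $m$ equations.*

*(i) If $m>n$, it almost surely has no solution.*

*(ii) If $n$ is sufficiently large and $m\le n-400n/\log n$, then with probability at least $1-\exp(-n)$ over the data and the appended rows, the procedure returns an exact solution. It uses at most $n^{14}$ iterations of Algorithm 1 and one linear feasibility problem.*

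*Proof.* (i) The vector $q$ is the sum of all $2n$ columns. A solution would place it in the span of $n$ of them. That span is a proper subspace of $\mathbb R^m$, and the sum of the other $n$ columns is an independent Gaussian vector. So each of the finitely many choices has probability zero.

(ii) Let $\bar A$ be the extended $n\times2n$ matrix, and let $\bar q$ be the sum of its columns. Put $k=\lceil100n/\log n\rceil$ and $m'=n-3k\ge m$. Let $A'$ and $q'$ consist of the first $m'$ rows of $\bar A$ and $\bar q$. We use $\mathcal E$ and three further events.

(a) $\|\bar A\|\le5\sqrt n$. By (F1), this fails with probability at most $\exp(-3n)$.

(b) The distance from $\bar q$ to the span of any $n-k$ columns of $\bar A$ exceeds $10n^{0.9}$. For a fixed set of columns, the squared distance is $n+k$ times a chi-square variable with $k$ degrees of freedom. Such a variable is at most $t$ with probability at most $(3t/k)^{k/2}$. Taking $t=100n^{0.8}$ gives at most $n^{-0.09k}\le\exp(-9n)$. There are at most $4^n$ sets of columns.

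(c) Every $m'\times(m'+k)$ submatrix of $A'$ has smallest singular value at least $n^{0.45}$. By (F3) with $t=n^{0.04}$, this fails with probability at most $4^n\exp(-4n)$.

All four events hold with probability at least $1-\exp(-n)$. Assume that they do.

Let $B$ index the selected columns and $N$ the others. For the output $(x,s)$ of Algorithm 1, put $y_i=\max\{x_i,s_i\}$ and $y_i'=\min\{x_i,s_i\}$. By Theorem 3.7,

$$\bar q=\bar A_By+\bar A_Ny',\qquad\|y'\|^2\le x^Ts\le n^{0.6}.$$

Fewer than $k$ indices satisfy $y_i\le n^{-0.1}$. Otherwise, delete $k$ such columns from $B$. By (a), $\bar q$ would lie within $5\sqrt n\,(n^{0.4}+n^{0.3})\le10n^{0.9}$ of the span of the remaining $n-k$ columns, contrary to (b).

Suppose that $A'_B\hat y=q'$ has no solution $\hat y\ge0$. By Farkas' lemma, there is a unit vector $\xi$ with $(A_B')^T\xi\ge0$ and $\xi^Tq'<0$. By (c), fewer than $m'+k=n-2k$ components of $(A_B')^T\xi$ are smaller than $n^{-0.05}$. Hence at least $k$ indices satisfy both $y_i>n^{-0.1}$ and $((A_B')^T\xi)_i\ge n^{-0.05}$. Consequently,

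$$\xi^Tq'=y^T(A_B')^T\xi+\xi^TA'_Ny'\ge kn^{-0.15}-5n^{0.8}>0,$$

a contradiction. The first $m'$ equations, and in particular the original $m$, therefore have a nonnegative solution supported on $B$. □

## 5. CONCLUDING REMARKS

We analyzed an IPM for the Gaussian HLCP, a family that lies outside the $P_*(\kappa)$ theory. With high probability, it reduces the relative gap of the square problem to $O(n^{-1/2}\log^5n)$ in polynomially many iterations. Followed by one linear feasibility problem, it gives exact solutions for up to $(1-o(1))n$ equations, which is asymptotically optimal.

The results are asymptotic. We did not optimize the constants or the exponent $14$, the proofs require very large $n$, and we make no claim about bit complexity or practical performance.

The main open question is whether the square problem can be solved exactly in polynomially many steps. Our analysis stops near $\sqrt n$ because the failure probability $\exp(-c\rho^2)$ must compensate for $\exp(O(n\log n))$ configurations. Going further seems to require an argument that follows the actual trajectory. Other questions concern non-Gaussian entries and right-hand sides generated by an arbitrary positive point.

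## REFERENCES

[1] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[2] K. Brakke, The Motion of a Surface by Its Mean Curvature, Princeton University Press, Princeton, 1978.

[3] S. Chung, NP-completeness of the linear complementarity problem, J. Optim. Theory Appl. 60 (1989) 393-399.

[4] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, 317-366.

[5] M. E.-Nagy, L. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[6] N. Halko, P. Martinsson, J. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217-288.

[7] T. Illés, M. Nagy, T. Terlaky, A polynomial path-following interior point algorithm for general linear complementarity problems, J. Global Optim. 47 (2010) 329-342.

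[8] D. Jekel, J. Sandhu, J. Shi, Potential Hessian ascent: the Sherrington-Kirkpatrick model, in: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2025.

[9] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Springer, Berlin, 1991.

[10] R. Kohn, S. Serfaty, A deterministic-control-based approach to motion by curvature, Comm. Pure Appl. Math. 59 (2006) 344-407.

[11] S. Lovett, R.Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015) 1573-1582.

[12] H. Ma, L. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[13] A. Montanari, E. Subag, Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions, arXiv:2306.13326, 2023.

[14] A. Montanari, E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735, 2024.

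[15] A. Montanari, E. Subag, Tight Lipschitz hardness for solving random polynomial equations, arXiv:2611.28390, 2026.

[16] H. Soner, N. Touzi, A stochastic representation for mean curvature type geometric flows, Ann. Probab. 31 (2003) 1145-1165.

[17] E. Subag, Following the ground states of full-RSB spherical spin glasses, Comm. Pure Appl. Math. 74 (2021) 1021-1044.

[18] S. Szarek, Condition numbers of random matrices, J. Complexity 7 (1991) 131-149.

[19] M. Todd, Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, Math. Program. 35 (1986) 173-192.

[20] Y. Ye, A fully polynomial-time approximation algorithm for computing a stationary point of the general linear complementarity problem, Math. Oper. Res. 18 (1993) 334-345.

[21] M. Zhang, J. Zhong, S. Wu, D. Zhu, A full-Newton step feasible interior-point algorithm based on a simple kernel function for $P_*(\kappa)$-horizontal linear complementarity problem, J. Nonlinear Funct. Anal. 2023 (2023) 1.
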